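# Blind Recovery of Weighted Graphs up to a Polylogarithmic Spectral Factor from Sparse Low-rank Excitations of a Filter Bank

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of a hidden graph can be learned from filtered signals whose excitations are unknown and of very low rank. The graph may be any connected weighted graph on $N$ nodes with polynomially bounded weight ratios. The signals are outputs of low-pass filters at known dyadic scales, up to the relaxation time of the graph. They are excited by random signs on hidden random node sets of prescribed densities. We show that $\operatorname{polylog}N$ such signals, observed exactly or with a small inverse-polynomial error, determine the Laplacian in the semidefinite order with high probability. The approximation factor is $O(\log^2N)$ for single-pole IIR filters and $O(\log^4N)$ for diffusion. The estimator applies an entrywise nonlinearity to sample covariances. It approximates the RatioCut of every partition within the same factor, with no random graph model or eigengap condition. We also show that a polylogarithmic factor requires polynomially many signals in two neighboring models: IIR filters with hidden white Gaussian excitations, and one diffusion step with known non-adaptive excitations.

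## 1 Introduction

In many networks one can measure the states of the nodes but not the edges. Graph signal processing (GSP) models such measurements as outputs of a graph filter, and graph inference tries to invert this model. Methods based on the output covariance usually need excitations that span all $N$ dimensions [2], [3].

Wai, Segarra, Ozdaglar, Scaglione and Jadbabaie [1] studied unknown excitations of rank $R\ll N$. Since the graph then appears to be out of reach, their BlindCD method estimates only its communities, by clustering the leading covariance eigenvectors. They define communities as minimizers of the RatioCut. Their guarantee, however, concerns the $K$-means objective of spectral clustering, and it depends on a gap in the frequency response and on the alignment of the excitation with the eigenvectors. Two questions remain. Can the RatioCut itself be approximated blindly on an arbitrary graph? Does low rank really prevent us from learning the graph?

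We answer both questions, up to polylogarithmic factors, for sparse random excitations observed through a multiscale filter bank. Suppose that the graph is connected, with polynomially bounded weight ratios. From $\operatorname{polylog}N$ accurately observed outputs, with known scales and source densities, we compute a matrix $\widehat L$ that satisfies, with high probability,
$$
x^\top Lx\le x^\top\widehat Lx\le \kappa\, x^\top Lx\quad\text{for all }x\in\mathbb R^N,\qquad \kappa=\operatorname{polylog}N. \tag{1}
$$
The estimator does not know the source locations, their signs or the exact filter responses. Inequality (1) controls all cuts, eigenvalues and effective resistances at once. In particular, it gives a blind polynomial-time polylogarithmic approximation to the best two-way RatioCut. Spectral partitioning can lose a polynomial factor on that problem even when the graph is known [19].

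Later work on blind community detection includes guarantees for block models [5], [6]. Sparse sources diffused at several scales were proposed as a model for graph learning in [4]. Random projections of logarithmic dimension preserve pairwise resistances and spectral distances [10], [11], but their Gram matrices have low rank and cannot satisfy (1). The closest results of the form (1) use known measurements. Jambulapati et al. [7] obtain the factor $1+\epsilon$ from polylogarithmically many *adaptively chosen* matrix–vector products. Kapralov et al. [8] obtain it from $\widetilde O(N)$ known linear measurements of an *unweighted* graph. For weighted graphs, Chen, Khanna and Li [9] use $\widetilde O(N^{6/5})$ linear measurements. They also prove that $N^{21/20-o(1)}$ are necessary when each measurement involves only the edges at one node. Our factor is larger than theirs, but we use $\widetilde O(N)$ observed numbers, allow weights, and need neither adaptivity nor the inputs.

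The proof borrows several ideas. Sampling at geometric densities comes from metric embedding and sketching [12], [13]. Cutting a function into dyadic amplitude ranges is the truncation method for Sobolev inequalities [14]. Our Hardy inequality uses the ground-state identity [15] and a convexity argument related to the entropy method of [16]. Exponential kernels are used to suppress cross-talk in associative memories [17]. The main new step is to show that the amplitude slices of a filter bank approximate the inverse Laplacian, and that each slice can be sampled at a rate low enough to keep it visible in the outputs.

Section 2 gives the preliminaries and Section 3 the signal model. Section 4 describes and analyzes the method. Section 5 gives the lower bounds. Proofs are in the appendices.

**Notation.** We write $|\cdot|$ for Euclidean and Hilbert space norms and $\|\cdot\|_2$ for the spectral norm. The symbol $\|\cdot\|_1$ denotes the $\ell_1$ norm of a vector or the largest absolute column sum of a matrix. The semidefinite order is $\preceq$ and the pseudoinverse is $\dagger$. The letters $c,C$ denote positive absolute constants that may change from line to line.

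## 2 Preliminaries

### 2.1 Graph Signal Processing

Let $G$ be an undirected graph on $V=\{1,\dots,N\}$, $N\ge2$, with nonnegative weights $A_{uv}$ and Laplacian $L=\operatorname{Diag}(A\mathbf 1)-A$. We fix the unit of time so that the eigenvalues satisfy
$$0=\lambda_1\le\lambda_2\le\dots\le\lambda_N\le1 .$$
A graph filter is a matrix $h(L)$, and $h$ is its frequency response.

### 2.2 Community Structure

For a partition $\mathcal C=(\mathcal C_1,\dots,\mathcal C_K)$ of $V$, let
$$\operatorname{RatioCut}_L(\mathcal C)=\sum_{k=1}^K\frac{\mathbf 1_{\mathcal C_k}^\top L\mathbf 1_{\mathcal C_k}}{|\mathcal C_k|}.$$
As in [1], the communities are a minimizer of this function. Spectral clustering instead applies $K$-means to the rows of $V_K$, the matrix of the first $K$ eigenvectors of $L$. We write $V_{N-K}$ for the remaining eigenvectors.

## 3 Graph Signal Model

Let $T$ be a power of two. We use one filter $H_t=h_t(L)$ for each *scale* $t\in\{1,2,4,\dots,T\}$.

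**Assumption 1.** There is a known $\gamma\ge1$ such that, at every scale $t$:

1. $H_t$ has nonnegative entries and $H_t\mathbf 1=\mathbf 1$;
2. $h_t(\lambda)\ge1/2$ for $0\le\lambda\le1/(2t)$;
3. $\|LH_t\|_1\le\gamma/t$.

Conditions 2 and 3 say that $H_t$ passes frequencies well below $1/t$ and attenuates those well above $\gamma/t$. Since $\|L\|_1\le2$, we may and do assume $\gamma\le2T$.

Put $J=\lceil\log_2(8NT)\rceil$, and call $\tau\in\{1,\frac12,\dots,2^{1-J}\}$ a *level*. A *batch* of type $(t,\tau)$ is generated as follows. Each node becomes a source independently with probability $\delta\tau$. We then observe
$$y^r=H_tx^r,\qquad r=1,\dots,R, \tag{2}$$
where the entries of $x^1,\dots,x^R$ are independent uniform signs at the sources and zero elsewhere. Neither the sources nor the signs are observed. This is a low-rank excitation of the row-sparse kind considered in [1].

We collect $m$ independent batches of each type. Batches of different types may be dependent, so the same excitation may be observed at several scales. The parameters are
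$$
\ell=C_0J,\quad R=C_1\ell^3,\quad \eta=\frac1{64\gamma J^3},\quad \delta=\frac{\eta^2}{C_2\ell R^2},\quad m=\Big\lceil\frac{C_3R\ell^4}{\delta\eta^2}\Big\rceil, \tag{3}
$$
where $C_0,\dots,C_3$ are large absolute integers. The total number of signals, and hence the total excitation rank, is at most $J^2mR=O(\gamma^4J^{31})$.

The model in [1] has a single filter. Access to several scales is an additional assumption, which we discuss in Section 5. Both filter families of [1] satisfy Assumption 1.

### 3.1 Example 1: Diffusion Dynamics

The state after $t$ diffusion steps is given by $H_t=(I-L)^t$. Conditions 1 and 2 hold because $L_{uu}\le1$ and $(1-\lambda)^t\ge1-t\lambda$. Condition 3 holds with $\gamma=O(\log^2N)$ by the following lemma, proved in Appendix B.

**Lemma 1.** For every integer $t\ge1$, we have $\|L(I-L)^t\|_1\le8(\lceil\log_2N\rceil+1)^2/t$.

### 3.2 Example 2: Equilibria of Network Dynamics

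The pricing and opinion models of [1] lead to the single-pole IIR filter $H_t=(I+tL)^{-1}$. Here $t$ measures the strength of the network effect. This matrix is nonnegative and stochastic, and $LH_t=(I-H_t)/t$. Assumption 1 therefore holds with $\gamma=2$.

## 4 Blind Graph and Community Recovery

The sample covariance of a batch has rank at most $R$, so it contains chance correlations between nodes driven by unrelated sources. We suppress these with an exponential kernel. We also keep only the nodes whose signal amplitude matches the level of the batch.

Fix a nondecreasing $C^2$ function $\beta$ that equals $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$. Put
$$\psi(x)=x\big(\beta(x)-\beta(x/2)\big).$$
Then $0\le\psi\le2$, and $\psi$ vanishes outside $(\frac12,2)$.

> **Algorithm 1: Sliced covariance estimator.**
>
> 1. For each batch, compute $\widehat C=R^{-1}\sum_r y^r(y^r)^\top$ and $\sigma_u=\widehat C_{uu}^{1/2}$.
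> 2. If the batch has level $\tau$, form
> $$Q_{uv}=\psi\Big(\frac{\sigma_u}\tau\Big)\,\psi\Big(\frac{\sigma_v}\tau\Big)\exp\Big(R\Big(\frac{\widehat C_{uv}}{\sigma_u\sigma_v}-1\Big)\Big).$$
> Set $Q_{uv}=0$ if $\widehat C_{uu}$ or $\widehat C_{vv}$ is at most $\tau^2/4$.
> 3. Let $\overline Q_{t,\tau}$ be $\tau/\delta$ times the average of $Q$ over the batches of type $(t,\tau)$.
> 4. Output $\widehat\Theta=I+\sum_t t\,\widehat\Sigma_t$, where $\widehat\Sigma_t=\sum_\tau\overline Q_{t,\tau}$.

The cost is $O(N^2)$ arithmetic operations per signal.

### 4.1 Slices of Low-pass Graph Filters

The algorithm estimates a modified covariance, which we now define.

**Definition 1.** The *slice* of $H_t$ at level $\tau$ is the symmetric matrix $H_{t,\tau}$ with entries $\tau\psi([H_t]_{uv}/\tau)$. The *sliced covariance* is $\Sigma_t=\sum_\tau H_{t,\tau}^2$.

The slices add up to $H_t$, apart from a small error. Thus $\Sigma_t$ is essentially $H_t^2$ with the products between different amplitude ranges removed. The next result shows that this removal preserves the low-pass character on every graph. Write $M_t=I+tL/\gamma$.

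**Proposition 1.** Under Assumption 1,
$$\frac1{2J}\Big(H_t^2-\frac{I}{8T^2}\Big)\preceq\Sigma_t\preceq CM_t^{-1}.$$

### 4.2 Performance Analysis

Let $\Theta=(L+I/T)^{-1}$.

**Theorem 1.** Suppose that:

1. $G$ is any weighted graph with $\lambda_N\le1$;
2. the filters satisfy Assumption 1;
3. the signals follow (2), with the parameters (3).

Then, with probability at least $1-1/N$, Algorithm 1 returns a matrix satisfying
$$\frac{1}{128J}\,\Theta\preceq\widehat\Theta\preceq C_4\gamma J\,\Theta . \tag{4}$$
On the same event, (4) remains true after any symmetric perturbation of the batch covariances by at most $(NT)^{-C_5}$ in each entry. Here $C_4$ and $C_5$ are absolute constants.

Theorem 1 and Proposition 1 are proved in Appendix A.

The perturbation statement covers the noisy model $y=H_tBz+w$ of [1], with $B=R^{-1/2}[x^1,\dots,x^R]$ and white hidden $z$. Suppose that $z$ and $w$ are independent and sub-Gaussian, and that $w$ has known covariance $\sigma_w^2I$. The sample covariance minus $\sigma_w^2I$ then converges to $\widehat C$ entrywise at the usual square-root rate. Polynomially many samples reach the required accuracy, and the excitation rank is unchanged.

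To pass to communities, let $\Pi=I-\mathbf 1\mathbf 1^\top/N$ and $\widehat L=C_4\gamma J\,(\Pi\widehat\Theta\Pi)^\dagger$.

**Corollary 1.** In the setting of Theorem 1, suppose that $G$ is connected and $T\ge1/\lambda_2$. Put $\kappa=256C_4\gamma J^2$. With probability at least $1-1/N$, the following hold simultaneously.

1. $L\preceq\widehat L\preceq\kappa L$.
2. For every $K$, a minimizer of $\operatorname{RatioCut}_{\widehat L}$ has $\operatorname{RatioCut}_L$ at most $\kappa$ times the optimum.
3. For $K=2$, a partition within a factor $O(\kappa^2\sqrt{\log N})$ of the optimum can be found from $\widehat L$ in randomized polynomial time.
4. For every $K<N$, the first $K$ eigenvectors $\widehat V_K$ of $\widehat L$ satisfy
$$\|V_KV_K^\top-\widehat V_K\widehat V_K^\top\|_2\le\sqrt{\kappa\lambda_K/\lambda_{K+1}}.$$

The proof is in Appendix C. If $G$ is connected and its nonzero weights are at least $N^{-a}$, then $\lambda_2\ge N^{-a-2}$. For fixed $a$ we can thus take $J=O(\log N)$. This gives $\kappa=O(\log^2N)$ in Example 2 and $\kappa=O(\log^4N)$ in Example 1.

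Parts 1–3 need no gap between $\lambda_K$ and $\lambda_{K+1}$. Part 4 bounds the subspace error that controls the $K$-means objective in [1]. It involves only the ratio $\lambda_K/\lambda_{K+1}$, and $K$ may be much larger than the excitation rank.

## 5 Limits of Dense Excitations and One-step Filters

Our model uses sparse sources and long time scales. The next theorem shows that two natural simplifications each have a polynomial cost. Say that an estimator *achieves factor $\kappa\ge1$* on a class of graphs if, for every graph in the class, it returns $\widehat L$ with $L\preceq\widehat L\preceq\kappa L$ with probability at least $2/3$.

**Theorem 2.** Let $N$ be even and sufficiently large, and let the observations be noiseless.

1. Suppose that we observe $n$ signals $(I+t_iL)^{-1}x^i$, at any fixed scales $t_i\ge0$, with independent hidden $x^i\sim\mathcal N(0,I)$. Achieving factor $\kappa$ on the graphs with $1/(2\kappa)\le\lambda_2\le\lambda_N\le1$ requires $n\ge cN/\kappa^2$.
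2. Suppose that we observe both $B$ and $(I-L)B$, where $B\in\mathbb R^{N\times n}$, $n\ge1$, has any distribution that does not depend on the graph. Achieving factor $\kappa$ on the graphs with $N^{-3}\le\lambda_2\le\lambda_N\le1$ requires $\kappa^2n^5\ge cN/\log^5N$.

The proof is in Appendix D. Part 1 is a standard application of Fano's inequality. Part 2 adapts the hard instance of [9], with a direct argument for hiding an edge from matrix–vector products. For polylogarithmic $\kappa$, one diffusion step thus needs rank $N^{1/5-o(1)}$, even if the excitation is designed and known.

## 6 Conclusions

Under sparse multiscale excitation, polylogarithmically many outputs determine a connected graph with polynomially bounded weight ratios up to a polylogarithmic spectral factor. This gives blind guarantees for the RatioCut objective itself. The result is asymptotic: the exponents in (3) are large, and we make no claim about performance at practical sizes. We do not know whether the factor can be reduced to a constant or to $1+\epsilon$.

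## Appendix A: Proof of Theorem 1

The proof combines Proposition 1 with the following estimate. They are proved in A.1 and A.2.

**Proposition 2.** For each type $(t,\tau)$, with probability at least $1-1/(NJ^2)$,
$$-\eta M_t^{-1}\preceq\overline Q_{t,\tau}-H_{t,\tau}^2\preceq\eta M_t^{-1}.$$

We first show that
$$I+\sum_t tH_t^2\succeq\Theta/16. \tag{5}$$
Let $\lambda$ be an eigenvalue of $L$ and put $\mu=\lambda+1/T$. If $\mu\ge1/2$, the identity term suffices. Otherwise there is a scale $t$ with $1/(4\mu)<t\le1/(2\mu)$. Condition 2 of Assumption 1 then gives $th_t(\lambda)^2\ge1/(16\mu)$.

Put $\Theta_0=I+\sum_t t\Sigma_t$. There are at most $J$ scales, and they sum to at most $2T$. Also $tM_t^{-1}\preceq\gamma\Theta$ and $I\preceq2\Theta$. Proposition 1 and (5) therefore give
$$\frac1{32J}\Theta\preceq\Theta_0\preceq C\gamma J\,\Theta .$$
With probability at least $1-1/N$, Proposition 2 holds for all types. In that case $\widehat\Theta-\Theta_0$ lies between $\pm\eta\gamma J^2\Theta=\pm\Theta/(64J)$. This proves (4), with the better lower constant $1/(64J)$.

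Finally, perturb the covariance entries by at most $\Delta\le c\tau^2/R$. Each $Q_{uv}$ changes by at most $CR\tau^{-2}\Delta$. The quantities $R$, $1/\tau$, $1/\delta$ and $t$ are polynomially bounded in $NT$. For $\Delta=(NT)^{-C_5}$ and $C_5$ large, the change in $\widehat\Theta$ thus has spectral norm at most $1/(256J)$. Since $I\preceq2\Theta$, inequality (4) still holds. ∎

### A.1 Proof of Proposition 1

Fix $t$. Write $H=H_t$, $H_\tau=H_{t,\tau}$, $\widetilde L=tL/\gamma$ and $M=I+\widetilde L$. The edge weights of $\widetilde L$ are $w_{uv}=tA_{uv}/\gamma$. The matrix $\widetilde LH$ is symmetric, and its absolute row and column sums are at most $1$.

For a function $f$ from $V$ to a real Hilbert space, define
$$\|f\|_M^2=\sum_u|f(u)|^2+\sum_{u<v}w_{uv}|f(u)-f(v)|^2,\qquad \mathcal K(f)_{uv}=\langle f(u),f(v)\rangle .$$

**Lemma 2.** Let $f_i$ be finitely many such functions. If $\sum_{i:f_i(u)\ne0}\|f_i\|_M^2\le D$ for every $u$, then $\sum_i\mathcal K(f_i)\preceq2DM^{-1}$.

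*Proof.* Discard the zero functions. Let $\mathcal Z$ map a sequence $(\zeta_i)$ to the scalar function $f(u)=\sum_i\langle f_i(u),\zeta_i\rangle$. Apply Cauchy–Schwarz over those $i$ for which $f_i(u)$ or $f_i(v)$ is nonzero. This gives
$$(f(u)-f(v))^2\le2D\sum_i|\zeta_i|^2\,\frac{|f_i(u)-f_i(v)|^2}{\|f_i\|_M^2}.$$
Similarly, $f(u)^2\le D\sum_i|\zeta_i|^2|f_i(u)|^2/\|f_i\|_M^2$. Summing yields $\|f\|_M^2\le2D\sum_i|\zeta_i|^2$. Hence $\|M^{1/2}\mathcal Z\|_2^2\le2D$. The claim follows because $\mathcal Z\mathcal Z^*=\sum_i\mathcal K(f_i)$. ∎

**Lemma 3.** For $b>0$ and $s\in V$, we have $\|\min(He_s,b)\|_M^2\le2b$, where the minimum is entrywise.

*Proof.* Put $p=He_s$ and $\bar p=\min(p,b)$. Then $|\bar p|^2\le b\|p\|_1=b$. Truncation is nondecreasing and $1$-Lipschitz, so $\bar p^\top\widetilde L\bar p\le\bar p^\top\widetilde Lp\le b\|\widetilde Lp\|_1\le b$. ∎

For the upper bound in Proposition 1, observe that $H_\tau e_s$ is obtained from $\min(He_s,2\tau)$ by a $C$-Lipschitz map that fixes zero. Hence $\|H_\tau e_s\|_M^2\le C\tau$. This column is nonzero at $u$ only if $\tau<2H_{us}$, and
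$$\sum_s\ \sum_{\tau<2H_{us}}\tau\le4\sum_sH_{us}=4 .$$
Lemma 2, applied to all columns of all slices, gives $\Sigma_t\preceq CM^{-1}$.

For the lower bound, telescoping gives $\sum_\tau\tau\psi(p/\tau)=p\,\beta(2^{J-1}p)$ for $0\le p\le1$. This differs from $p$ by at most $2^{1-J}$. Therefore $\|H-\sum_\tau H_\tau\|_2\le N2^{1-J}\le1/(4T)$. For every $x$, it follows that
$$|Hx|^2\le2J\sum_\tau|H_\tau x|^2+\frac{|x|^2}{8T^2}. \qquad ∎$$

### A.2 Proof of Proposition 2

We keep the notation of A.1. Interference between sources must be controlled in the norm $\|\cdot\|_M$, although adjacent rows of $H$ can be very different. The following Hardy inequality provides this control.

**Lemma 4.** For $b>0$, put
$$\Gamma_b(u)=\frac1b\sum_vw_{uv}\sum_s\big(\min(H_{us},b)-\min(H_{vs},b)\big)^2 .$$
Then $\sum_u\Gamma_b(u)f(u)^2\le4\|f\|_M^2$ for every $f\in\mathbb R^N$.

*Proof.* Let $\varphi(x)=\int_0^x\min(z/b,1)\,dz$. This function is convex and its derivative is $1/b$-Lipschitz. Hence, for $x,y\ge0$,
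$$\varphi(y)-\varphi(x)\ge\varphi'(x)(y-x)+\frac{(\min(y,b)-\min(x,b))^2}{2b}.$$
Put $g(u)=2-\sum_s\varphi(H_{us})$, so that $1\le g\le2$. Then
$$(\widetilde Lg)(u)\ge\tfrac12\Gamma_b(u)-\sum_s\varphi'(H_{us})[\widetilde LH]_{us}\ge\tfrac12\Gamma_b(u)-1 .$$
Expanding both sides verifies the ground-state identity
$$f^\top\widetilde Lf-\sum_u\frac{(\widetilde Lg)(u)}{g(u)}f(u)^2=\sum_{u<v}w_{uv}g(u)g(v)\Big(\frac{f(u)}{g(u)}-\frac{f(v)}{g(v)}\Big)^2 .$$
The right side is nonnegative, and $(\widetilde Lg)/g\ge\Gamma_b/4-1$. The lemma follows. ∎

Below, the constants $C$ and $C_1,C_2,C_3$ do not depend on $C_0$, which is chosen last. Call a quantity *negligible* if its size is at most $(NT\ell)^C2^{-\ell}$. The numbers $R,m,1/\eta,1/\delta,1/\tau$, $\sum w_{uv}$ and $\|M\|_2$ are all at most $(NT\ell)^C$, so multiplication by them preserves negligibility. Taking $C_0$ large makes a negligible quantity smaller than any fixed negative power of $NT\ell$.

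We use the Chernoff bound in this form: a sum of independent $[0,1]$-valued variables with total mean $\mu$ exceeds $x\ge6\mu$ with probability at most $2^{-x}$.

**Step 1: a feature map.** For $\omega\in\mathbb R^R$, let $\phi(\omega)\in L^2(\mathbb R^R)$ be the square root of the density of $\mathcal N(\omega,I/(4R))$. Then
$$\langle\phi(\omega),\phi(\omega')\rangle=e^{-R|\omega-\omega'|^2/2}.$$
Differentiating this identity shows that the first and second derivatives of $\phi$ in unit directions have norms at most $\sqrt R$ and $\sqrt3R$. Define $\Phi(y)=\psi(|y|)\phi(y/|y|)$, with $\Phi(0)=0$. Since $\psi$ is supported in $[\frac12,2]$,
$$|\Phi|\le2,\qquad\|D\Phi\|\le C\sqrt R,\qquad\|D^2\Phi\|\le CR . \tag{6}$$

Consider one batch. Let $\xi_s$ indicate that $s$ is a source. Give every node an independent uniform vector $g_s\in\{\pm R^{-1/2}\}^R$, so that $x^r_s=\sqrt R\,\xi_sg_s(r)$. Write $\mathsf Gx=\sum_sx_sg_s$, and set
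$$a_{us}=\min(H_{us}/\tau,4),\qquad \alpha_u=(\xi_sa_{us})_s,\qquad\alpha_u^\circ=(\xi_sH_{us}/\tau)_s,\qquad Y_u=\mathsf G\alpha_u .$$
We have $\widehat C_{uv}=\tau^2\langle\mathsf G\alpha_u^\circ,\mathsf G\alpha_v^\circ\rangle$. Hence $Q_{uv}=\langle\Phi(\mathsf G\alpha_u^\circ),\Phi(\mathsf G\alpha_v^\circ)\rangle$.

**Step 2: a good event.** Put $b=\tau/(40\ell)$ and $U_s=\{u:H_{us}\ge b\}$. These sets are deterministic. Each has at most $40\ell/\tau$ elements, and each node lies in at most $40\ell/\tau$ of them. Lemma 3 gives, for every $s'$,
$$\sum_{u,v}w_{uv}(a_{us'}-a_{vs'})^2\le16/\tau . \tag{7}$$
The function $f=\min(He_s,b)/b$ equals $1$ on $U_s$ and satisfies $\|f\|_M^2\le2/b$. Lemma 4 therefore gives
$$\sum_{u\in U_s}\sum_vw_{uv}\sum_{s'}(a_{us'}-a_{vs'})^2=\frac4\tau\sum_{u\in U_s}\Gamma_{4\tau}(u)\le\frac{C\ell}{\tau^2}. \tag{8}$$

Let $\mathcal E$ be the event that the following three statements hold.

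- (E1) $\|\alpha_u\|_1\le4\ell$ for all $u$.
- (E2) $\sum_{u\in U_s}\sum_vw_{uv}|\alpha_u-\alpha_v|^2\le C\ell/\tau$ for all $s$.
- (E3) $|\langle\mathsf Gx,\mathsf Gx'\rangle-\langle x,x'\rangle|\le|x||x'|/(1000\ell)$ for all $x,x'$ among the vectors $e_s$, $\alpha_u$, $\alpha_u^\circ$ and $\alpha_u-\alpha_v$.

The sum in (E1) has independent terms in $[0,4]$ and mean at most $\delta$. The sum in (E2), grouped by source, has independent terms in $[0,16/\tau]$ by (7), and mean at most $C\delta\ell/\tau$ by (8). The Chernoff bound applies to both.

For (E3), condition on $\xi$. The Johnson–Lindenstrauss bound for sign matrices [20] states that a fixed inner product has error above $\epsilon|x||x'|$ with probability at most $4e^{-c\epsilon^2R}$, for $0<\epsilon\le1/2$. With $C_1$ large, a union bound shows that $\Pr(\mathcal E^c)$ is negligible.

On $\mathcal E$ we have $\Phi(\mathsf G\alpha_u^\circ)=\Phi(Y_u)$ for all $u$. Indeed, if $\alpha_u^\circ\ne\alpha_u$, then both vectors have norm at least $4$, and both features vanish by (E3).

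**Step 3: separating the sources.** Partition $\mathbb R^R$ into cells $\Omega_s$, $s\in V$, according to which $\langle x,g_s\rangle$ is largest, breaking ties by index. Let $P_s$ be multiplication by the indicator of $\Omega_s$. These are mutually orthogonal projections of $L^2(\mathbb R^R)$, and they sum to the identity. We claim that, on $\mathcal E$,
$$|P_s\Phi(Y_u)|\le2e^{-\ell}\quad\text{unless }\xi_s=1\text{ and }u\in U_s . \tag{9}$$

Suppose that $\Phi(Y_u)\ne0$. Then $\frac12<|Y_u|<2$, so (E3) gives $1/5\le|\alpha_u|^2\le9$. By (E1), some $s^*$ has $\alpha_{us^*}\ge1/(20\ell)$. If $\xi_s=0$ or $u\notin U_s$, then $\alpha_{us}<1/(40\ell)$. In that case (E3) gives
$$\Big\langle\frac{Y_u}{|Y_u|},g_{s^*}-g_s\Big\rangle\ge\frac12\Big(\frac1{40\ell}-\frac6{1000\ell}\Big)\ge\frac1{120\ell}.$$
For $x\sim\mathcal N(Y_u/|Y_u|,I/(4R))$, the variable $\langle x,g_{s^*}-g_s\rangle$ has this mean and variance at most $1/R$. It is nonpositive on $\Omega_s$. Thus $\Pr(x\in\Omega_s)\le e^{-cR/\ell^2}\le e^{-2\ell}$, which proves (9).

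The same tail bound, together with $\langle g_s,g_s-g_{s'}\rangle\ge1/2$ for $s'\ne s$, shows that on $\mathcal E$,
$$1-Ne^{-2\ell}\le|P_s\phi(g_s)|^2\le1 . \tag{10}$$

Define the random functions
$$Z_s(u)=\mathbf 1_{\mathcal E}\,\xi_s\,\mathbf 1_{\{u\in U_s\}}\,P_s\Phi(Y_u),\qquad Z_s^0(u)=\mathbf 1_{\mathcal E}\,\xi_s\,P_s\Phi(a_{us}g_s).$$
Both are supported in $U_s$. Put $Q'=\sum_s\mathcal K(Z_s)$. By (9), the matrix $Q-Q'$ is negligible on $\mathcal E$.

**Step 4: a uniform bound.** By (6), (9) and (E3),
$$|Z_s(u)-Z_s(v)|\le C\sqrt R\,|\alpha_u-\alpha_v|+4e^{-\ell}.$$
Only edges meeting $U_s$ contribute to $\|Z_s\|_M$. Thus (E2) and the bound on $|U_s|$ give $\|Z_s\|_M^2\le CR\ell/\tau$. By (E1), at most $160\ell^2$ of the functions $Z_s$ are nonzero at any node. Lemma 2 now gives, for every outcome,
$$0\preceq Q'\preceq CR\ell^3\tau^{-1}M^{-1}. \tag{11}$$

**Step 5: the mean.** We have $\Phi(a_{us}g_s)=\psi(H_{us}/\tau)\phi(g_s)$ and $\mathbb E\xi_s=\delta\tau$. By (10) and the bound on $\Pr(\mathcal E^c)$, the matrix
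$$S=\frac\tau\delta\sum_s\mathbb E\,\mathcal K(Z_s^0)$$
differs negligibly from $H_\tau^2$. Moreover, $S\preceq H_\tau^2\preceq CM^{-1}$ by Proposition 1.

It remains to bound the interference $D_s=Z_s-Z_s^0$. Fix $s$ and put $W_u=\sum_{s'\ne s}\xi_{s'}a_{us'}g_{s'}$. These vectors are independent of $\xi_s$. Since the $g_{s'}$ are independent centered unit vectors,
$$\mathbb E|W_u|^2\le4\delta,\qquad\mathbb E|W_u-W_v|^2\le\delta\tau\sum_{s'}(a_{us'}-a_{vs'})^2 . \tag{12}$$
When $\xi_s=1$, we have $Y_u=a_{us}g_s+W_u$. Consider the map $(a,W)\mapsto\Phi(ag_s+W)-\Phi(ag_s)$. By (6), it is $C\sqrt R$-Lipschitz in $W$ and $CR|W|$-Lipschitz in $a$, and it vanishes at $W=0$. Using (9) at nodes outside $U_s$, we obtain
$$|D_s(u)|\le C\xi_s\sqrt R\,|W_u|,$$
$$|D_s(u)-D_s(v)|\le C\xi_s\Big(R|W_u|\,|a_{us}-a_{vs}|+\sqrt R\,|W_u-W_v|+e^{-\ell}\Big).$$
Square these bounds and sum over $u\in U_s$ and over the edges meeting $U_s$. By (7), (8) and (12),
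$$\mathbb E\|D_s\|_M^2\le C\delta\tau\Big(\frac{R\delta\ell}\tau+\frac{R^2\delta}\tau+\frac{R\delta\ell}\tau+e^{-2\ell}\sum_{u,v}w_{uv}\Big)\le CR^2\delta^2 .$$

Now regard $D_s(u)$ as an element of the Hilbert space of square-integrable random vectors. The function $D_s$ is supported in $U_s$, and each node lies in at most $40\ell/\tau$ of these sets. Lemma 2 gives
$$\frac\tau\delta\sum_s\mathbb E\,\mathcal K(D_s)\preceq C\ell R^2\delta\,M^{-1}=\frac{C\eta^2}{C_2}M^{-1}. \tag{13}$$

Fix $x$ with $x^\top M^{-1}x=1$. The expression $\big(\frac\tau\delta\sum_s\mathbb E|\sum_ux_uZ_s(u)|^2\big)^{1/2}$ is a seminorm in $(Z_s)$. It is at most $C$ at $(Z_s^0)$, and at most $C\eta/\sqrt{C_2}$ at $(D_s)$ by (13). The triangle inequality, with $C_2$ large, therefore yields
$$\Big\|M^{1/2}\Big(\frac\tau\delta\mathbb EQ'-H_\tau^2\Big)M^{1/2}\Big\|_2\le\eta/3 . \tag{14}$$

**Step 6: concentration.** Put $X=(\tau/\delta)M^{1/2}Q'M^{1/2}$. By (11), $0\preceq X\preceq\rho I$ with $\rho=CR\ell^3/\delta$. By (14) and Proposition 1, $\|\mathbb EX\|_2\le C$, and so $\|\mathbb EX^2\|_2\le C\rho$. For the average $\overline X$ of $m$ independent copies, the matrix Bernstein inequality [21] gives
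$$\Pr\big(\|\overline X-\mathbb EX\|_2>\eta/3\big)\le2Ne^{-cm\eta^2/\rho}.$$
This is negligible when $C_3$ is large. Except with negligible probability, $\mathcal E$ also holds in all $m$ batches. Replacing $Q'$ by $Q$ then changes $\overline X$ negligibly. Together with (14), and with $C_0$ large, this proves Proposition 2. ∎

## Appendix B: Proof of Lemma 1

Put $x=(I-L)^te_s$ and $k=\lceil\log_2N\rceil+1$. Then $\|x\|_1=1$, and
$$\|L^kx\|_1\le\sqrt N\,\sup_{\lambda\ge0}\lambda^ke^{-t\lambda}\le\sqrt N\,k!/t^k .$$
For $z\ge0$, the matrix $e^{-zL}$ is a contraction on $\ell_1$. By Taylor's theorem, the polynomial $p(z)=\sum_{j<k}(-zL)^jx/j!$ satisfies
$$\|p(z)\|_1\le1+\sqrt N(z/t)^k\le2\qquad\text{for }0\le z\le t/2 .$$
Markov's polynomial inequality states that a real polynomial of degree at most $k$, bounded by $B$ on an interval of length $d$, has derivative at most $2k^2B/d$ in absolute value there. Apply it to $\langle\operatorname{sign}(Lx),p(z)\rangle$ at $z=0$. This gives $\|Lx\|_1\le8k^2/t$. ∎

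## Appendix C: Proof of Corollary 1

Since $T\ge1/\lambda_2$, we have $\frac12L^\dagger\preceq\Pi\Theta\Pi\preceq L^\dagger$. Multiply (4) by $\Pi$ on both sides and invert on $\mathbf 1^\perp$. This proves part 1. Part 2 follows by applying part 1 to indicator vectors.

For part 3, use semidefinite programming to find a graph Laplacian $L'$ with $\widehat L/(2\kappa)\preceq L'\preceq2\widehat L$. The true Laplacian satisfies these inequalities with slack. Any solution has $L/(2\kappa)\preceq L'\preceq2\kappa L$. Two-way RatioCut is $N$ times the uniform sparsest cut objective, which can be approximated within $O(\sqrt{\log N})$ in polynomial time [18]. Apply that algorithm to $L'$.

For part 4, let $v$ be a unit vector in the range of $\widehat V_K$. Part 1 and the min–max principle give
$$\lambda_{K+1}|V_{N-K}^\top v|^2\le v^\top Lv\le v^\top\widehat Lv\le\kappa\lambda_K .$$
The distance between the two projections equals $\|V_{N-K}^\top\widehat V_K\|_2$, which proves the claim. ∎

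## Appendix D: Proof of Theorem 2

**Part 1.** A standard random packing gives $e^{cN}$ balanced sign vectors with pairwise $|\langle\sigma,\sigma'\rangle|\le N/2$. Put $\lambda=1/(2\kappa)$ and
$$L_\sigma=\Pi-(1-\lambda)\sigma\sigma^\top/N.$$
This is a graph Laplacian with eigenvalues $0,\lambda,1,\dots,1$. For $\sigma'\ne\sigma$, we have $\sigma^\top L_{\sigma'}\sigma\ge3N/4>\kappa\,\sigma^\top L_\sigma\sigma$. A factor-$\kappa$ estimate therefore identifies $\sigma$.

Compare the law of one signal under $L_\sigma$ with its law under the Laplacian $\Pi$. The two Gaussian covariances differ only along $\sigma$, by the factor
$$r=\Big(\frac{1+t_i}{1+t_i\lambda}\Big)^2\in[1,4\kappa^2].$$
The relative entropy is $(r-1-\log r)/2\le2\kappa^2$. For uniform $\sigma$, the mutual information with the data is thus at most $2n\kappa^2$. Fano's inequality gives $n\ge cN/\kappa^2$.

**Part 2.** Suppose that $\kappa^2n^5\log^5N\le c_0N$, with $c_0$ small. Condition on $B$, and put
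$$X=[\mathbf 1,B],\qquad r=n+1,\qquad s=\lceil Cr\log N\rceil,\qquad k=\lfloor N/s\rfloor-1 .$$

*The two graphs.* Partition $V$ uniformly at random into layers $V_0,\dots,V_k$. Each has $s$ nodes, except that the last also receives the fewer than $s$ remaining nodes. Join all pairs in the same or adjacent layers. Give these edges independent weights with density $2\cos^2(\pi(x-1))$ on $[\frac12,\frac32]$, and call the Laplacian $L_0$. Choose $a\in V_0$ and $b\in V_k$ uniformly, and let
$$L_1=L_0+\omega(e_a-e_b)(e_a-e_b)^\top,\qquad\omega=4\kappa s^2/k .$$
Both graphs have degrees at most $N/2$ and contain a spanning tree with weights at least $1/2$. Hence $L_0/N$ and $L_1/N$ belong to the stated class.

Let $f$ equal $i/k$ on $V_i$. Then $\kappa f^\top L_0f\le3\kappa s^2/k<\omega\le f^\top L_1f$. Given the layers, an estimator achieving factor $\kappa$ would thus distinguish the two cases with success probability at least $2/3$ in each. We show that the total variation distance between them is less than $1/3$.

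*Every layer reproduces the two endpoints.* By [22, Lemma 1], for any $\theta>0$ there is a diagonal matrix $W$ with entries in $[0,1]$, at most $r/\theta$ of them different from $1$, such that all leverage scores of $WX$ are at most $\theta$. Take $\theta=100r/N$. With probability at least $0.98$, we have $W_{aa}=W_{bb}=1$.

Let $z_v$ be the rows of an orthonormal basis matrix for the range of $WX$. Then $|z_v|^2\le\theta$ and $\sum_vz_vz_v^\top=I$. By the matrix Chernoff bound for sampling without replacement [23, Theorem 2.2], a given layer satisfies
$$\sum_{v\in V_i}z_vz_v^\top\succeq\frac{s}{2N}I$$
except with probability $re^{-s/(800r)}$. For a large constant in the definition of $s$, this holds for all layers with probability at least $0.99$.

On these events, $z_a$ and $z_b$ are linear combinations of the rows in any one layer, with squared coefficient norm at most $2N\theta/s\le1$. Multiply the coefficients by $W$. We obtain vectors $p_i,q_i$ supported on $V_i$, of norm at most $1$, such that
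$$X^\top p_i=X^\top e_a,\qquad X^\top q_i=X^\top e_b .$$
We choose $p_0=e_a$ and $q_k=e_b$.

*Hiding the extra edge.* Write $p\vee q=pq^\top+qp^\top$, and set
$$E=\sum_{i=0}^{k-1}p_i\vee q_{i+1}-\sum_{i=1}^{k-1}p_i\vee q_i .$$
Telescoping gives $EX=(e_a\vee e_b)X$. The terms occupy disjoint blocks, so the squared Frobenius norm of $E$ is at most $6k$.

The symmetric matrix $\Delta=\omega(e_ae_a^\top+e_be_b^\top-E)$ satisfies $\Delta X=(L_1-L_0)X$. In particular, $\Delta\mathbf 1=0$. Its off-diagonal entries are supported on edges of $L_0$. Adding $\Delta$ therefore shifts the edge weights by a vector $d$ that does not depend on those weights, and
$$L_1B=(L_0+\Delta)B,\qquad|d|^2\le3k\omega^2\le C\kappa^2s^5/N\le Cc_0 .$$

The square root of the weight density, extended by zero, has a derivative of $L^2$ norm $\pi$. A shift by $d_e$ thus has squared Hellinger distance at most $\pi^2d_e^2$. Squared Hellinger distance is subadditive over products, so the shift by $d$ has total variation distance at most $\pi|d|$.

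The two observation laws, with the layers revealed, are consequently within $0.03+C\sqrt{c_0}<1/3$ of each other. This holds for every $B$, and gives the contradiction. ∎
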